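\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title[Curvature and Stability in Hilbert Space]
{Stability of Linear Time-Invariant Systems in Hilbert Space from the First Curvature of the Output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We relate the stability of $\dot r(t)=Ar(t)$ to the first curvature $\kappa(t)$ of an output curve $y(t)=Cr(t)$, where $A$ generates an arbitrary $C_0$-semigroup $T(t)$ on a real Hilbert space.
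For a detectable pair $(A,C)$ with $A$ invertible, we prove that
(i) if $\liminf_{t\to+\infty}\kappa(t)>0$ on a nonmeagre set of smooth initial values, then every smooth trajectory is bounded;
(ii) if $\kappa(t)\to+\infty$ on such a set, then every smooth trajectory tends to zero.
For eventually norm continuous semigroups these conclusions hold for all trajectories.
When $C=I$ and $A$ is invertible, a lower bound for $\kappa$ of any prescribed order $g(t)$ on a nonmeagre subset of $D(A^k)$, $k\geqslant2$, makes $g(t)\|T(t+\delta)A^{-k}\|$ bounded at infinity for each $\delta>0$.
The power $k$ is optimal, and the converse holds if $A$ generates a group and has no real spectrum.
These results extend a theorem of Wang, Sun, Huang and Song on state trajectories in $\R^n$, whose first assertion we also correct for singular matrices.
\end{abstract}

\maketitle

\section{Introduction}

A curve that keeps bending sharply cannot easily run away, so one may hope to read the stability of a linear system from the curvature of its trajectories.
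Wang, Sun, Song, Cao and Zhang \cite{Wang1} studied this question in dimensions two and three.
For $\dot r=Ar$ in $\R^n$, Wang, Sun, Huang and Song \cite[Theorem 1.1]{Wang2} stated two criteria involving the first curvature $\kappa(t)$, each with a hypothesis on a set of initial values of positive Lebesgue measure.
The first says that the zero solution is stable if $\kappa(t)$ does not tend to $0$.
The second says that it is asymptotically stable if $A$ is invertible and $\kappa(t)\to+\infty$.
Later, Wang, Sun, Cao and Zhang \cite{Wang3} treated the torsion for invertible matrices, and all curvatures for matrices diagonalizable over $\R$.
These papers work with the Jordan form and need the curvature of the whole state trajectory.

We remove both restrictions. We consider
\begin{align}\label{system}
\dot r(t)=Ar(t),\qquad y(t)=Cr(t),
\end{align}
where $A$ generates a $C_0$-semigroup $T(t)$ on a real Hilbert space $H\neq\{0\}$, and $\kappa(t)$ is the first curvature of the \emph{output} $y(t)$.
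This covers well-posed linear partial differential equations and delay equations.
The output may be the state itself, or only a plane curve recorded by two sensors.
In this setting the spectrum need not determine stability \cite{Zabczyk}.
Nor can one argue one trajectory at a time: in Example 5, almost every trajectory escapes to infinity while its curvature tends to infinity.

Put $H_k=D(A^k)$, and let $H_\infty=\bigcap_kH_k$ be the Fr\'echet space of initial values of smooth trajectories.
The operator $C$ maps some $H_p$ boundedly into a real Hilbert space $Y$.
A subset of $H_k$ $(k\leqslant\infty)$ is called \emph{large} if it is nonmeagre in $H_k$, or if $\dim H<\infty$ and it spans $H$.
Thus every subset of $\R^n$ of positive measure is large.
Detectability is recalled in Definition \ref{def detect}; it always holds for $C=I$.

We prove the following three theorems.

\begin{thm}\label{thm main}
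Let the pair $(A,C)$ be detectable.
\par
$(1)$ If $H=\ker A+\ran A$ (for instance, if $A$ is invertible), and $\liminf\limits_{t\to+\infty}\kappa(t)>0$ for all $r(0)$ in a large subset of $H_\infty$, then the zero solution is stable in $H_\infty$.
\par
$(2)$ If $A$ is invertible, and $\lim\limits_{t\to+\infty}\kappa(t)=+\infty$ for all $r(0)$ in a large subset of $H_\infty$, then the zero solution is asymptotically stable in $H_\infty$.
\par
$(3)$ The conclusions of $(1)$ and $(2)$ also hold in $H$, provided that for some $t_1>0$
\begin{align}\label{norm cont}
\limsup_{s\to0^+}\|T(t_1+s)-T(t_1)\|<1.
\end{align}
\par
In the hypotheses of $(1)$ and $(2)$, it is enough to let $t$ tend to infinity through the integers.
\end{thm}

Condition \eqref{norm cont} holds for every eventually norm continuous semigroup, hence for matrices, analytic semigroups and the retarded delay equations of Example 1.
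The second theorem converts an arbitrary rate for the curvature into the same rate for the state.

\begin{thm}\label{thm rate}
Let $C=I$, let $A$ be invertible, let $k\geqslant2$ be an integer, and let $g:[0,+\infty)\to[0,+\infty)$ be any function.
All $O$-symbols refer to $t\to+\infty$.
\par
$(1)$ If $g(t)=O(\kappa(t))$ for each $r(0)$ in a large subset of $H_k$, then
\begin{align*}
g(t)\,\|T(t+\delta)A^{-k}\|=O(1)\quad\text{for every }\delta>0.
\end{align*}
\par
$(2)$ If $A$ generates a group and has no real spectrum, then the following are equivalent:
\par\quad
{\rm(a)} $g(t)=O(\kappa(t))$ for each $r(0)$ in a large subset of $H_k$;
\par\quad
{\rm(b)} $g(t)=O(\kappa(t))$ for each $r(0)\in H_k\setminus\{0\}$;
\par\quad
{\rm(c)} $g(t)\|T(t)A^{-k}\|=O(1)$.
\end{thm}

For $g=1$ and $k=2$, part (1) says that if the curvature stays away from zero for a large set of $C^2$ trajectories, then every $C^2$ trajectory is bounded.
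Estimates of type (c) are central to the theory of semi-uniform stability, where they are usually obtained from resolvent bounds for a semigroup known to be bounded; see \cite{CST}.
Here no boundedness is assumed.

The first criterion of \cite{Wang2} uses the upper limit of $\kappa$ and allows singular matrices.
In that generality it needs a correction, because there is an unstable system in $\R^4$ whose generic trajectory is a helix (Remark \ref{rem helix}).
Our third theorem identifies all the exceptions, for the quasi-compact semigroups of Definition \ref{def qc}, which include all matrix semigroups.

\begin{thm}\label{thm qc}
Let $C=I$ and let $T(t)$ be quasi-compact.
Let $E\subseteq H_2$ be contained in no proper closed $T$-invariant subspace of $H$; any large subset of $H_2$ will do.
\par
$(1)$ If $\limsup\limits_{t\to+\infty}\kappa(t)>0$ for all $r(0)\in E$, then either the zero solution is stable in $H$, or the system is helical in the sense of Definition \ref{def qc}.
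Every helical system is unstable and satisfies this hypothesis for an open dense subset $E$ of $H_2$.
\par
$(2)$ If $A$ is invertible and $\limsup\limits_{t\to+\infty}\kappa(t)=+\infty$ for all $r(0)\in E$, then the zero solution is exponentially stable in $H$.
\end{thm}

For general semigroups, we show by examples that the lower limit cannot be replaced by the upper limit, that category cannot be replaced by Gaussian measure, and that the power $k$ in Theorem \ref{thm rate} cannot be lowered.

Section \ref{sec prelim} fixes the definitions.
Section \ref{sec velocity} contains the main estimate, which bounds the velocity of every smooth output in terms of the curvature.
Section \ref{sec qc} treats quasi-compact systems, and Section \ref{sec general} proves Theorems \ref{thm main} and \ref{thm rate}.
Section \ref{sec examples} gives the examples, and Section \ref{sec conclusion} sums up.

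\section{Preliminaries}\label{sec prelim}

Standard facts on semigroups are taken from \cite{EN}.
The letter $K$ denotes a positive constant that may change from line to line.
\emph{Invertible} means that $A$ has a bounded inverse defined on $H$, and $J_d$ is the $d\times d$ nilpotent Jordan block.

\subsection{Linear Time-Invariant Systems and Stability}

The trajectory with initial value $x$ is $r(t)=T(t)x$.
The space $H_k$ is a Banach space under the norm
\begin{align*}
\|x\|_k=\max_{0\leqslant j\leqslant k}\|A^jx\|,
\end{align*}
and $H_\infty$ is a Fr\'echet space under all these norms together.

\begin{defn}
Let $X$ be $H$ or $H_\infty$.
The zero solution is \emph{stable in $X$} if every neighborhood $U$ of $0$ in $X$ contains a neighborhood $V$ with $T(t)V\subseteq U$ for all $t\geqslant0$.
It is \emph{asymptotically stable in $X$} if, in addition, $T(t)x\to0$ in $X$ for all $x\in X$.
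It is \emph{exponentially stable in $H$} if $\|T(t)\|\leqslant K\ee^{-\eta t}$ for some $\eta>0$.
\end{defn}

\begin{prop}\label{prop stable}
The zero solution is stable (asymptotically stable) in $X$ if and only if $\|T(t)x\|$ is bounded (tends to zero) for every $x\in X$.
\end{prop}

\begin{proof}
Each $A^j$ maps $H_\infty$ into itself and commutes with $T(t)$.
So the stated condition is equivalent to boundedness (convergence to zero) of all trajectories in the topology of $X$.
Now apply the Banach--Steinhaus theorem in the Fr\'echet space $X$.
\end{proof}

\begin{defn}\label{def detect}
The pair $(A,C)$ is \emph{detectable} if there are $\tau>0$, $K_0\geqslant0$ and $\theta\in[0,1)$ such that
\begin{align}\label{detect}
\|T(\tau)x\|\leqslant\theta\|x\|+K_0\left(\int_0^\tau\|CT(s)x\|^2\dd s\right)^{1/2}\quad(x\in H_\infty).
\end{align}
\end{defn}

\begin{rem}
This is the weak observability inequality of Tr\'elat, Wang and Xu.
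For $C$ bounded on $H$, it holds if and only if $A+LC$ generates an exponentially stable semigroup for some bounded $L:Y\to H$, by \cite[Theorem 3]{TWX} applied to the adjoint system.
So it agrees with the usual notion.
For $C=I$ it holds with $\theta=0$, since $\|T(\tau)x\|\leqslant K\|T(s)x\|$ for $0\leqslant s\leqslant\tau$.
\end{rem}

We shall use one elementary recursion several times.
Let $f\geqslant0$ be continuous, let $\theta\in[0,1)$, and suppose that $f(t+\tau)\leqslant\theta f(t)+\eta$ for $t\geqslant t_0$. By induction,
\begin{align}\label{recursion}
f(t+j\tau)\leqslant\theta^j\max_{[t_0,t_0+\tau]}f+\frac{\eta}{1-\theta}\quad(t_0\leqslant t\leqslant t_0+\tau,\ j=1,2,\dots).
\end{align}
In particular, $f$ is bounded and $\limsup_{t\to+\infty}f(t)\leqslant\eta/(1-\theta)$.

\subsection{The First Curvature}

For $x\in H_{p+2}$ the output is a $C^2$ curve, with $\dot y(t)=CT(t)Ax$ and $\ddot y(t)=CT(t)A^2x$.

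\begin{defn}[cf.~\cite{Gluck}]
The \emph{first curvature} of $y$ is
\begin{align*}
\kappa(t)=\frac{\min_{\lambda\in\R}\|\ddot y(t)-\lambda\dot y(t)\|}{\|\dot y(t)\|^2}
\end{align*}
where $\dot y(t)\neq0$, and we set $\kappa(t)=0$ where $\dot y(t)=0$.
\end{defn}

The numerator is the length of the second Gram--Schmidt vector, so in $\R^n$ this is the curvature used in \cite{Wang2}. Taking $\lambda=0$ gives
\begin{align}\label{basic}
\kappa(t)\,\|\dot y(t)\|^2\leqslant\|\ddot y(t)\|.
\end{align}

\subsection{Smoothing Operators}

We use the classical device of averaging a trajectory against a test function.
If $\psi$ is smooth on $\R$ and supported in $[0,\ell]$, integration by parts gives
\begin{align}\label{parts}
A^j\int_0^\ell\psi(s)T(s)x\dd s=(-1)^j\int_0^\ell\psi^{(j)}(s)T(s)x\dd s\quad(x\in H,\ j\geqslant0).
\end{align}
Let $\phi_\ell(s)=\exp\left(-1/s-1/(\ell-s)\right)$ on $(0,\ell)$, and $\phi_\ell=0$ elsewhere. Put
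\begin{align*}
Q_\ell x=\left(\int_0^\ell\phi_\ell(s)\dd s\right)^{-1}\int_0^\ell\phi_\ell(s)T(s)x\dd s,\qquad G_j=3^j(j!)^2.
\end{align*}
For $u\in H_\infty$ and $N\geqslant1$, define
\begin{align*}
[u]_N=\sup_{j\geqslant0}\,2^{-j^2}N^{-j}\|A^ju\|\in[0,+\infty].
\end{align*}

\begin{lem}\label{lem smooth}
We have $|\phi_\ell^{(j)}|\leqslant G_j$ for all $j\geqslant0$.
For $x\in H$, the vector $Q_\ell x$ lies in $H_\infty$ and $[AQ_\ell x]_1<\infty$.
For $x\in H_k$ with $k<\infty$, we have $\|Q_\ell x-x\|_k\to0$ as $\ell\to0^+$.
\end{lem}

\begin{proof}
Let $0<s<\ell$ and $d=\min\{s,\ell-s\}$.
On the disc $|z-s|\leqslant d/2$, both $1/z$ and $1/(\ell-z)$ have positive real part, and one of them has real part at least $v=2/(3d)$.
Cauchy's estimate gives
\begin{align*}
|\phi_\ell^{(j)}(s)|\leqslant j!\,(2/d)^j\ee^{-v}=3^jj!\,v^j\ee^{-v}\leqslant G_j.
\end{align*}
The second assertion follows from \eqref{parts} and $\log G_j=O(j\log j)$.
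The third follows from the strong continuity of $T(t)$ on $H_k$.
\end{proof}

\section{Relationship Between the Curvature and the Velocity}\label{sec velocity}

In this section neither detectability nor invertibility is assumed. We prove the following estimate.

\begin{thm}\label{thm velocity}
Let $p+2\leqslant k\leqslant\infty$, and let $g:[0,+\infty)\to[0,+\infty)$ be any function.
Suppose that $g(t)=O(\kappa(t))$ for each initial value in a large subset $E$ of $H_k$.
Then there are integers $m\geqslant1$ and $q\geqslant p+2$, with $q=k$ when $k$ is finite, such that for any $0<a<b$ there is a constant $K$ with
\begin{align*}
g(t)\left(\int_{t+a}^{t+b}\|CT(s)Ax\|^2\dd s\right)^{1/2}\leqslant K\|x\|_{q+1}\quad(t\geqslant m,\ x\in H_{q+1}).
\end{align*}
\end{thm}

Baire's theorem will give an inequality between velocity and acceleration on a ball.
Since the acceleration contains one more power of $A$, this inequality does not directly bound anything.
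We apply it to suitable multiples of $u,Au,A^2u,\dots$, which yields a closed system of inequalities, and then sum over frequencies.

\subsection{A Quadratic Inequality on a Ball}

Fix an integer $q\geqslant p+2$, a number $\varepsilon>0$, and a vector $\bar x\in H_\infty$ with $[A\bar x]_1<\infty$.
Let $\mathcal S$ be the family of all bounded operators $S:H_p\to Y$ such that
\begin{align}\label{ball}
\|SAx\|^2\leqslant\|SA^2x\|\quad\text{for all }x\in H_\infty\text{ with }\|x-\bar x\|_q\leqslant\varepsilon.
\end{align}
We assume no common bound for the norms of the operators in $\mathcal S$.

\begin{lem}\label{lem one}
There is a constant $K_1$ such that
\begin{align*}
\|SAu\|\leqslant K_1N^{q+1}[u]_N\quad(S\in\mathcal S,\ N\geqslant1,\ u\in H_\infty).
\end{align*}
\end{lem}

\begin{proof}
Fix $S\in\mathcal S$ and put $\sigma=\|SA^2\bar x\|$.
For $h\in H_\infty$ with $\|h\|_q\leqslant\varepsilon$, the parallelogram law and \eqref{ball} give
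\begin{align}\label{centered}
\|SAh\|^2\leqslant\tfrac12\left(\|SA(\bar x+h)\|^2+\|SA(\bar x-h)\|^2\right)\leqslant\sigma+\|SA^2h\|.
\end{align}

Suppose that $[u]_N\leqslant1$. For $j\geqslant0$ set
\begin{align*}
h_j=\varepsilon\,2^{-(j+q)^2}N^{-j-q}A^ju,\qquad b_j=4^{-j-q}N^{-1}\|SAh_j\|.
\end{align*}
Then $\|h_j\|_q\leqslant\varepsilon$ and $Ah_j=2\cdot4^{j+q}Nh_{j+1}$. Hence
\begin{align*}
\|SAh_j\|^2=16^{j+q}N^2b_j^2,\qquad\|SA^2h_j\|=8\cdot16^{j+q}N^2b_{j+1},
\end{align*}
and \eqref{centered} yields
\begin{align*}
b_j^2\leqslant\sigma+8b_{j+1}\quad(j\geqslant0).
\end{align*}
The number $b_*=\sup_jb_j$ is finite, because $\|Ah_j\|_p\leqslant\|h_j\|_q\leqslant\varepsilon$ and $S$ is bounded on $H_p$.
Therefore $b_*^2\leqslant\sigma+8b_*$, and so $b_0\leqslant b_*\leqslant8+\sqrt\sigma$.
Put $\gamma=2^{q^2+2q}/\varepsilon$.
Since $\|SAu\|=\gamma N^{q+1}b_0$, homogeneity gives
\begin{align}\label{with sigma}
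\|SAu\|\leqslant\gamma\left(8+\sqrt\sigma\right)N^{q+1}[u]_N\quad(N\geqslant1,\ u\in H_\infty).
\end{align}

It remains to bound $\sigma$ independently of $S$.
Take $u=A\bar x$ and $N=1$ in \eqref{with sigma}, and write $\beta=\gamma[A\bar x]_1$.
We get $\sigma\leqslant\beta(8+\sqrt\sigma)$, whence $\sqrt\sigma\leqslant\beta+8$.
The lemma follows with $K_1=\gamma(\beta+16)$.
\end{proof}

\subsection{Summation over Frequencies}

The next step uses a standard tool of semigroup theory in Hilbert space, the vector-valued Parseval identity for a truncated trajectory (compare \cite{CST}).

\begin{lem}\label{lem two}
For any $0<a<b$ there is a constant $K$ such that
\begin{align*}
\int_a^b\|ST(s)Ax\|^2\dd s\leqslant K\|x\|_{q+1}^2\quad(S\in\mathcal S,\ x\in H_{q+1}).
\end{align*}
\end{lem}

\begin{proof}
By density we may assume that $x\in H_\infty$. We work in the complexifications of $H$ and $Y$.
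Let $\ell=b+1$ and $\phi=\phi_\ell$. For $n\in\mathbb Z$ put
\begin{align*}
\omega_n=2\pi n/\ell,\qquad N_n=1+|\omega_n|,\qquad\hat f(n)=\int_0^\ell\ee^{-\ii\omega_ns}f(s)\dd s.
\end{align*}
Set $f_l(s)=\phi^{(l)}(s)T(s)x$ and $u_n=\hat f_0(n)$.
By \eqref{parts} and the Leibniz rule,
\begin{align*}
A^ju_n=\sum_{l=0}^j\binom jl(-1)^l(\ii\omega_n)^{j-l}\hat f_l(n).
\end{align*}
Thus $\|A^ju_n\|\leqslant N_n^j\max_{l\leqslant j}\|\hat f_l(n)\|$, and
\begin{align}\label{un}
[u_n]_{N_n}^2\leqslant\sum_{l=0}^\infty4^{-l^2}\|\hat f_l(n)\|^2.
\end{align}

Each $f_l$ is smooth and vanishes to infinite order at $0$ and $\ell$.
Parseval's identity in $H$, the Leibniz rule and Lemma \ref{lem smooth} give
\begin{align}\label{parseval}
\sum_nN_n^{2q+2}\|\hat f_l(n)\|^2
&\leqslant2^{2q+1}\ell\int_0^\ell\left(\|f_l(s)\|^2+\|f_l^{(q+1)}(s)\|^2\right)\dd s\\
&\leqslant K_2G_{l+q+1}^2\|x\|_{q+1}^2,\nonumber
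\end{align}
where $K_2$ depends only on $q$, $\ell$ and $\sup_{s\leqslant\ell}\|T(s)\|$.

The vector $SAu_n$ is the $n$th Fourier coefficient of $\phi(s)ST(s)Ax$.
We use Parseval's identity in $Y$, apply Lemma \ref{lem one} to the real and imaginary parts of $u_n$, and insert \eqref{un} and \eqref{parseval}:
\begin{align*}
\ell\int_0^\ell\phi(s)^2\|ST(s)Ax\|^2\dd s
&=\sum_n\|SAu_n\|^2\leqslant2K_1^2\sum_nN_n^{2q+2}[u_n]_{N_n}^2\\
&\leqslant2K_1^2K_2\left(\sum_{l=0}^\infty4^{-l^2}G_{l+q+1}^2\right)\|x\|_{q+1}^2.
\end{align*}
The last series converges, and $\phi$ has a positive minimum on $[a,b]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm velocity}}

For $m=1,2,\dots$, let
\begin{align*}
F_m=\left\{x\in H_k:\ g(t)\|CT(t)Ax\|^2\leqslant m\|CT(t)A^2x\|\ \text{ for all }t\geqslant m\right\}.
\end{align*}
These sets are closed in $H_k$ and increase with $m$. By \eqref{basic}, they cover $E$.
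Given $m$, put $S_t=m^{-1}g(t)CT(t)$. Then
\begin{align}\label{St}
\|S_tAx\|^2\leqslant\|S_tA^2x\|\quad(x\in F_m,\ t\geqslant m).
\end{align}

Suppose first that $E$ is nonmeagre.
Then some $F_m$ contains a set $\{x\in H_k:\|x-x_1\|_q\leqslant2\varepsilon\}$, where $x_1\in H_k$, $\varepsilon>0$, and $q$ is as in the statement.
By Lemma \ref{lem smooth} we can choose $\bar x=Q_\ell x_1$ with $\|\bar x-x_1\|_q\leqslant\varepsilon$, and then $[A\bar x]_1<\infty$.
By \eqref{St}, every $S_t$ with $t\geqslant m$ belongs to $\mathcal S$.
Lemma \ref{lem two} gives the assertion.

Suppose next that $\dim H<\infty$ and $E$ spans $H$.
Then some $F_m$ contains a basis $x_1,\dots,x_n$ of $H$. For $t\geqslant m$,
\begin{align*}
\|S_tA\|^2\leqslant K\max_j\|S_tAx_j\|^2\leqslant K\max_j\|S_tA^2x_j\|\leqslant K\|S_tA\|\max_j\|Ax_j\|.
\end{align*}
So $\|S_tA\|$ is bounded for $t\geqslant m$, and the assertion follows from $S_tT(s)Ax=S_tAT(s)x$. \qed

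\section{Quasi-Compact Systems}\label{sec qc}

Throughout this section $C=I$.

\begin{defn}\label{def qc}
The semigroup is \emph{quasi-compact} if $H=H^+\oplus H^-$ with closed $T$-invariant subspaces such that $T(t)$ is exponentially stable on $H^-$, $\dim H^+<\infty$, and all eigenvalues of $A|_{H^+}$ have nonnegative real part.

Such a system is \emph{helical} if $A|_{H^+}$ has the following properties:
it has a nonzero eigenvalue; all its nonzero eigenvalues are purely imaginary and semisimple; and $0$ is an eigenvalue whose largest Jordan block has size exactly $2$.
\end{defn}

The first notion is equivalent to the usual one, and includes all eventually compact semigroups; see \cite[Section V.3]{EN}.

\begin{proof}[Proof of Theorem \ref{thm qc}]
Write $x=x^++x^-$ for $x\in H_2$. Since $T(t)$ tends to zero on $H^-$,
\begin{align}\label{split}
\dot r(t)=T(t)Ax^++o(1),\qquad\ddot r(t)=AT(t)Ax^++o(1).
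\end{align}
Let $0\neq v\in H^+$.
By the Jordan decomposition, $\|T(t)v\|$ lies for large $t$ between two positive multiples of $t^j\ee^{\mu t}$, for some integer $j\geqslant0$ and some $\mu\geqslant0$.
So $\|T(t)v\|$ stays away from zero, and it is either bounded or tends to infinity.
As $A$ is bounded on $H^+$, \eqref{basic} and \eqref{split} show that
\begin{align}\label{qc bound}
\kappa(t)\leqslant\frac{K}{\|T(t)Ax^+\|}\quad\text{for large $t$, whenever }Ax^+\neq0.
\end{align}

(2) By \eqref{qc bound}, the curvature is eventually bounded unless $Ax^+=0$, that is, $x^+=0$.
Hence $E\subseteq H^-$, which forces $H^-=H$.

(1) Let $Z$ be the subspace of all $v\in H^+$ with bounded trajectory.
By \eqref{qc bound}, the closed invariant subspace $\{x\in H:Ax^+\in Z\}$ contains $E$, so it equals $H$.
Thus the operators $T(t)A$ are uniformly bounded on $H^+$.
Consequently the nonzero eigenvalues of $A|_{H^+}$ are purely imaginary and semisimple, and the Jordan blocks of the eigenvalue $0$ have size at most $2$.
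If no block has size $2$, the zero solution is stable.

Suppose that a block of size $2$ occurs and the system is not helical.
Then $A^2=0$ and $A\neq0$ on $H^+$.
By \eqref{split}, $\dot r(t)\to Ax^+$ and $\ddot r(t)\to0$, so $\kappa(t)\to0$ whenever $Ax^+\neq0$.
Hence $E$ lies in the proper closed invariant subspace $\{x:Ax^+=0\}$, a contradiction.

Finally, let the system be helical. It is unstable because of its block of size $2$.
Let $P\neq0$ be the spectral projection belonging to the nonzero eigenvalues of $A|_{H^+}$, and let $x\in H_2$ with $Px\neq0$.
The restriction of $A$ to $\ran P$ has no real eigenvalue and generates a bounded group.
So there are $c,c'>0$ such that, for all $\lambda\in\R$ and $t\geqslant0$,
\begin{align*}
\|P\|\,\|\ddot r(t)-\lambda\dot r(t)\|\geqslant\|(A-\lambda)T(t)APx\|\geqslant c\|T(t)APx\|\geqslant c'\|Px\|.
\end{align*}
Since $\dot r(t)$ is bounded and nonzero, $\inf_t\kappa(t)>0$.
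The set $\{x\in H_2:Px\neq0\}$ is open and dense in $H_2$.
\end{proof}

\begin{rem}\label{rem helix}
The smallest helical system is
\begin{align*}
A=\begin{pmatrix}0&1\\-1&0\end{pmatrix}\oplus\begin{pmatrix}0&1\\0&0\end{pmatrix}\quad\text{on }\R^4.
\end{align*}
If $\varrho=(x_1^2+x_2^2)^{1/2}>0$, then $\kappa(t)\equiv\varrho/(\varrho^2+x_4^2)>0$, whereas $r_3(t)=x_3+x_4t$.
This contradicts Theorem 1.1(1) in the arXiv version of \cite{Wang2}.
In the notation used there, the inequality $\chi<\xi$ in the proof of Lemma 5.3 fails for $p=2$ and $m=1$.
The example also shows that the condition $H=\ker A+\ran A$ cannot be dropped from our Theorem \ref{thm main}(1).
\end{rem}

\section{General Case}\label{sec general}

\subsection{Proof of Theorem \ref{thm main}(1)}

We first bound the velocity of the state, with no condition on $\ker A$.

\begin{lem}\label{lem state}
Let $(A,C)$ be detectable. Suppose that $\liminf_{j\to\infty}\kappa(j)>0$, where $j$ runs through the integers, for all initial values in a large subset of $H_\infty$.
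Then there are $q$ and $K$ such that
\begin{align*}
\|T(t)Ax\|\leqslant K\|x\|_{q+1}\quad(t\geqslant0,\ x\in H_\infty).
\end{align*}
\end{lem}

\begin{proof}
Let $\tau$ and $\theta$ be as in \eqref{detect}.
Apply Theorem \ref{thm velocity} with $k=\infty$, $a=1$, $b=\tau+2$, and with $g$ equal to $1$ at the integers and $0$ elsewhere.
For $t\geqslant m+1$, the interval $[t,t+\tau]$ lies in $[j+a,j+b]$, where $j=\lfloor t\rfloor-1\geqslant m$. Hence
\begin{align*}
\left(\int_t^{t+\tau}\|\dot y(s)\|^2\dd s\right)^{1/2}\leqslant K\|x\|_{q+1}\quad(t\geqslant m+1).
\end{align*}
Inequality \eqref{detect}, applied to the vector $\dot r(t)=T(t)Ax\in H_\infty$, reads
\begin{align}\label{detect velocity}
\|\dot r(t+\tau)\|\leqslant\theta\|\dot r(t)\|+K_0\left(\int_t^{t+\tau}\|\dot y(s)\|^2\dd s\right)^{1/2}.
\end{align}
Also $\|\dot r(t)\|\leqslant K\|x\|_1$ on $[0,m+1+\tau]$. The lemma now follows from \eqref{recursion}.
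\end{proof}

Assume that $H=\ker A+\ran A$, and write $x\in H_\infty$ as $x=z+Aw$ with $z\in\ker A$.
Then $Aw=x-z\in H_\infty$, so $w\in H_\infty$.
By Lemma \ref{lem state}, $T(t)x=z+T(t)Aw$ is bounded.
Proposition \ref{prop stable} gives stability in $H_\infty$. \qed

\subsection{Proof of Theorem \ref{thm main}(2)}

Suppose that $\kappa(j)\to+\infty$ along the integers for all initial values in a large set $E\subseteq H_\infty$.
Applying Lemma \ref{lem state} to $x,Ax,\dots,A^{p+1}x$, we obtain
\begin{align}\label{y bounds}
\|\dot y(t)\|+\|\ddot y(t)\|\leqslant K\|x\|_{q+p+2}\quad(t\geqslant0,\ x\in H_\infty).
\end{align}
Therefore
\begin{align*}
W=\{x\in H_\infty:\ CT(j)Ax\to0\text{ as the integer }j\to\infty\}
\end{align*}
is a closed subspace of $H_\infty$.
It contains $E$, by \eqref{basic} and \eqref{y bounds}.
A proper closed subspace is nowhere dense and does not span, so $W=H_\infty$.

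Let $x\in H_\infty$. For every $s\geqslant0$ we have $T(s)x\in W$, that is, $\dot y(j+s)\to0$.
By \eqref{y bounds} and dominated convergence, $\int_j^{j+\tau+1}\|\dot y(s)\|^2\dd s\to0$.
Hence the last term in \eqref{detect velocity} tends to zero as $t\to+\infty$, and \eqref{recursion} gives $\dot r(t)\to0$.
Finally $r(t)=A^{-1}\dot r(t)\to0$, and Proposition \ref{prop stable} applies. \qed

\subsection{Proof of Theorem \ref{thm main}(3)}

By \eqref{norm cont} there are $\ell>0$ and $\vartheta<1$ such that $\|T(t_1+s)-T(t_1)\|\leqslant\vartheta$ for $0\leqslant s\leqslant\ell$.
Averaging in $s$ gives $\|T(t_1)(I-Q_\ell)\|\leqslant\vartheta$.
As $Q_\ell$ commutes with $T(t)$, for every $x\in H$ we have
\begin{align*}
\|T(t+t_1)x\|\leqslant\vartheta\|T(t)x\|+\|T(t+t_1)Q_\ell x\|.
\end{align*}
Since $Q_\ell x\in H_\infty$, the last term is bounded in case (1) and tends to zero in case (2).
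By \eqref{recursion}, the same is true of $\|T(t)x\|$. This finishes the proof of Theorem \ref{thm main}. \qed

\begin{rem}
Theorem \ref{thm main} remains true when the state space $H$ is only a Banach space, $Y$ still being a Hilbert space.
Indeed, the inner product of $H$ was used only in \eqref{parseval}.
In a Banach space, integration by parts gives $N_n^{q+2}\|\hat f_l(n)\|\leqslant KG_{l+q+2}\|x\|_{q+2}$.
This yields \eqref{parseval} with $G_{l+q+2}^2\|x\|_{q+2}^2$ on the right, and the extra derivative is harmless in $H_\infty$.
\end{rem}

\subsection{Proof of Theorem \ref{thm rate}}

For (1), apply Theorem \ref{thm velocity} with $p=0$, $a=\delta/2$ and $b=\delta$.
For $a\leqslant s\leqslant b$ we have $\|T(t+\delta)Ax\|\leqslant K\|T(t+s)Ax\|$. Hence
\begin{align*}
g(t)\|T(t+\delta)Ax\|\leqslant K\|x\|_{k+1}\quad(t\geqslant m,\ x\in H_{k+1}).
\end{align*}
Taking $x=A^{-k-1}z$ with $z\in H$ proves (1).

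For (2) we need a lower bound for the curvature.
Its second half is a form of the Landau inequality of Kallman and Rota \cite{KR}.

\begin{lem}\label{lem lower}
Let $C=I$, and suppose that $A$ generates a group and has no real spectrum.
Then there are $c_1,c_2>0$ such that, for all $r(0)\in H_2\setminus\{0\}$ and $t\geqslant0$,
\begin{align*}
\kappa(t)\geqslant c_1\frac{\|\ddot r(t)\|}{\|\dot r(t)\|^2}\geqslant\frac{c_2}{\|r(t)\|}.
\end{align*}
\end{lem}

\begin{proof}
The vectors $r$, $\dot r$ and $\ddot r$ never vanish, because $A$ and $T(t)$ are injective.
Put $R_\lambda=(\lambda-A)^{-1}$.
The Hille--Yosida estimates for $A$ and $-A$, together with the continuity of $R_\lambda$, give a constant $M$ such that
\begin{align*}
\|\lambda R_\lambda\|\leqslant M,\qquad\|AR_\lambda\|\leqslant M\quad(\lambda\in\R).
\end{align*}
From $\ddot r=AR_\lambda(\lambda\dot r-\ddot r)$ we get the first inequality with $c_1=1/M$.
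From $\dot r=\lambda AR_\lambda r-R_\lambda\ddot r$ we get $\|\dot r\|\leqslant M(\lambda\|r\|+\|\ddot r\|/\lambda)$ for all $\lambda>0$.
Minimizing over $\lambda$ gives $\|\dot r\|^2\leqslant4M^2\|r\|\,\|\ddot r\|$.
\end{proof}

Now (b) implies (a) trivially.
Statement (a) implies (c) by part (1), because $T(-\delta)$ is bounded.
If (c) holds and $0\neq x\in H_k$, then $g(t)\|r(t)\|\leqslant K\|A^kx\|$ for large $t$, and Lemma \ref{lem lower} gives (b). \qed

\section{Examples}\label{sec examples}

The first two examples fall under Theorem \ref{thm main}. The other four show the limits of the results.

\subsection*{Example 1 (Delay equations)}

Consider $\dot y(t)=A_0y(t)+A_1y(t-1)$ in $\R^n$.
The state $(y(t),y(t+\cdot))$ evolves in $H=\R^n\times L^2(-1,0;\R^n)$ under an eventually compact semigroup, whose generator is invertible exactly when $\det(A_0+A_1)\neq0$; see \cite{BP}.
Let $C$ be the projection onto $\R^n$. The pair is detectable, since
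\begin{align*}
\|T(2)x\|^2\leqslant K\int_1^2\|T(s)x\|^2\dd s\leqslant2K\int_0^2\|y(s)\|^2\dd s.
\end{align*}
So when $\det(A_0+A_1)\neq0$, all three parts of Theorem \ref{thm main} apply, and $\kappa$ is the ordinary curvature of the solution curve in $\R^n$.

\subsection*{Example 2 (Two point sensors)}

For $\alpha\in\R$, consider $u_t=u_{\xi\xi}-u_\xi+\alpha u$ on the real $2\pi$-periodic $L^2$ functions of mean zero.
Let $y(t)=(u(t,0),u(t,\pi/2))\in\R^2$, so that $p=1$.
The generator is invertible, the semigroup is analytic, and
\begin{align*}
u(t,\xi)=\sum_{n\geqslant1}\ee^{(\alpha-n^2)t}\operatorname{Re}\left(c_n\ee^{\ii n(\xi-t)}\right).
\end{align*}
To check \eqref{detect}, write $x=x'+x''$, where $x'$ consists of the finitely many modes with $n^2\leqslant\alpha$.
On those modes $\|CT(\cdot)x'\|_{L^2(0,1)}$ is a norm, since distinct exponentials are linearly independent.
So, with constants $K,\eta>0$ independent of $\tau\geqslant2$,
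\begin{gather*}
\|T(\tau)x'\|\leqslant K\|CT(\cdot)x'\|_{L^2(\tau-1,\tau)},\\
\|T(\tau)x''\|+\|CT(\cdot)x''\|_{L^2(\tau-1,\tau)}\leqslant K\ee^{-\eta\tau}\|x\|.
\end{gather*}
This gives \eqref{detect} for large $\tau$.

Identifying $\R^2$ with $\mathbb C$, we have $y(t)=\bar c_1\ee^{(\alpha-1+\ii)t}+O(\ee^{(\alpha-4)t})$, and this expansion may be differentiated twice. Hence
\begin{align*}
\kappa(t)\sim\frac{\ee^{(1-\alpha)t}}{|c_1|\sqrt{1+(\alpha-1)^2}}\quad\text{on the open dense set }\{c_1\neq0\}.
\end{align*}
Theorem \ref{thm main} gives stability in $L^2$ for $\alpha\leqslant1$, and asymptotic stability for $\alpha<1$.
The eigenvalues $\alpha-n^2\pm\ii n$ confirm that both ranges are exact.

\medskip

The remaining examples have $C=I$ and use a block construction in the style of Zabczyk \cite{Zabczyk}.
Let $H=\bigoplus_n\mathbb C^{d_n}$, regarded as a real Hilbert space, and let
\begin{align*}
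A=\bigoplus_n(\ii\nu_nI+B_n),\qquad\nu_n\geqslant4,\quad\|B_n\|\leqslant2.
\end{align*}
The index runs over $n\geqslant1$ unless a block $n=0$ is mentioned.
Then $A$ generates a group and has no real spectrum, so Lemma \ref{lem lower} applies.
The components of a trajectory satisfy $\|r_n(t)\|=\|\ee^{tB_n}x_n\|$, and $\|A^jx\|^2$ is comparable to $\sum_n\nu_n^{2j}\|x_n\|^2$ for each fixed $j$.

\subsection*{Example 3 (The loss of derivatives is exact)}

Fix $k\geqslant2$, and let $\nu_n=4n$ and $B_n=J_2-\nu_n^{-k}I$. Then
\begin{align*}
\ee^{-1}\nu_n^k\leqslant\sup_{t\geqslant0}\|\ee^{tB_n}\|\leqslant2\nu_n^k.
\end{align*}
By dominated convergence, every trajectory starting in $H_k$ tends to zero in $H$.
So $\kappa(t)\to+\infty$ for all $r(0)\in H_k\setminus\{0\}$.
On the other hand, the estimate $\sup_t\|T(t)x\|^2\leqslant K\sum_n\nu_n^{2\alpha}\|x_n\|^2$ fails for every real $\alpha<k$.
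Thus the power $k$ in Theorem \ref{thm rate} cannot be lowered, even by a fraction.
In particular the zero solution is unstable in $H$, so \eqref{norm cont} cannot be omitted from Theorem \ref{thm main}(3).

\subsection*{Example 4 (Upper limits and Gaussian measures)}

Let $\nu_n=4$ and $B_n=J_2-n^{-1}I$.
Here $A$ is bounded and invertible, $H_\infty=H$, and $\|T(t)\|\geqslant t$, so the zero solution is unstable.
If $x\neq0$ and $\sum_nn^2\|x_n\|^2<\infty$, then $r(t)\to0$ and hence $\kappa(t)\to+\infty$.
This happens almost surely when the vectors $n^2x_n$ are independent standard Gaussians.
So category cannot be replaced in Theorem \ref{thm main} by a nondegenerate Gaussian measure.

Moreover, $\{x:\liminf_t\|T(t)x\|=0\}$ is a dense $G_\delta$ set, and $\limsup_t\kappa(t)=+\infty$ at each of its nonzero points.
So Theorem \ref{thm qc} does not extend to all semigroups, even with bounded generators.

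\subsection*{Example 5 (Escaping trajectories with large curvature)}

Let $\nu_0=4$ and $B_0=J_2$. For $n\geqslant1$, let $\nu_n=8^n$ and $B_n=J_4-2^{-n}I$, so that $\|\ee^{tB_n}\|\leqslant4\nu_n$.
It follows that $\|\dot r(t)\|=O(t)$ for every $x\in H_2$.

Let $\zeta_n$ be the last coordinate of $\nu_n^2x_n$.
Let $E$ be the set of $x\in H_2$ such that $\zeta_0\neq0$ and $|\zeta_n|\geqslant n^{-2}$ for all large $n$.
For $x\in E$, the block $n=0$ shows that $\|r(t)\|\to+\infty$.
For $2^{n-1}\leqslant t\leqslant2^n$ with $n$ large, the first coordinate of the $n$th block gives
\begin{align*}
\|\ddot r(t)\|\geqslant\frac{\nu_n^2}{4}\|r_n(t)\|\geqslant\frac1{4\ee}\left(\frac{t^3|\zeta_n|}{6}-O(t^2)\right)\geqslant\frac{c\,t^3}{\log^2t}
\end{align*}
with $c>0$. By Lemma \ref{lem lower}, $\kappa(t)\to+\infty$.

The set $E$ is prevalent in $H_2$ in the sense of \cite{HSY}.
To see this, let $v$ be a random vector whose $\zeta_n$ are independent and uniform on the discs of radius $1$ for $n=0$ and $1/n$ for $n\geqslant1$, all other coordinates being zero.
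Its law has compact support in $H_2$.
For each $x\in H_2$ and $n\geqslant1$, the probability that $|\zeta_n(x+v)|<n^{-2}$ is at most $n^{-2}$.
So $x+v\in E$ almost surely, by the Borel--Cantelli lemma.
Thus Theorem \ref{thm rate}(1) is false with prevalence in place of category.

\subsection*{Example 6 (The role of $H_\infty$ in Theorem \ref{thm main}(2))}

Let $\nu_n=4n$ and
\begin{align*}
B_n=\begin{pmatrix}0&1\\0&-\nu_n^{-2}\end{pmatrix},\qquad x_n=(a_n,b_n)^{\mathrm T}.
\end{align*}
Then $\|\ee^{tB_n}\|\leqslant2\nu_n^2$ and $\|r_n(t)\|\to|a_n+\nu_n^2b_n|$.
The functionals $x\mapsto\nu_n^2(a_n+\nu_n^2b_n)$ have unbounded norms on $H_2$.
Hence they are unbounded at every point of a residual subset of $H_2$, and at such points $\|\ddot r(t)\|\to+\infty$.

For $x\in H_2$ the numbers $w_n=\sup_t\|r_n(t)\|$ are square summable, and the Cauchy--Schwarz inequality gives, for every $m$,
\begin{align*}
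\|\dot r(t)\|^2\leqslant K\sum_{n\leqslant m}\nu_n^2w_n^2+K\left(\sum_{n>m}w_n^2\right)^{1/2}\|\ddot r(t)\|,
\end{align*}
with $K$ independent of $m$.
So $\|\dot r\|^2/\|\ddot r\|\to0$, and hence $\kappa(t)\to+\infty$, on a residual subset of $H_2$.
Nevertheless the system has nonzero periodic solutions.
Therefore a large subset of $H_2$ is not enough in Theorem \ref{thm main}(2).

\section{Conclusion}\label{sec conclusion}

For a detectable linear system in Hilbert space with invertible generator, the first curvature of the output gives sufficient conditions for stability and asymptotic stability in $H_\infty$, and in $H$ under \eqref{norm cont}.
The proof combines Baire's theorem, a closed system of quadratic inequalities, and Parseval's identity.
For the state trajectory it also gives rates, which are exact for groups without real spectrum.
For quasi-compact systems the upper limit of the curvature suffices, the helical systems being the only exceptions.

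We have not treated the torsion or the higher curvatures.
It would be interesting to know which of the criteria of \cite{Wang3} survive for unbounded generators.

\end{document}
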